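# Cap Mechanisms Are Optimal over Any Horizon in Sequential Fair Allocation with Regular Demands and Small Overage Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner divides a fixed supply among $n$ agents who arrive one at a time, have independent private demands, and incur a penalty for excess supply. Salamat, Sinclair, and Iravani (2026) proved that, with two agents and a small penalty, serving each request up to a cap is optimal among deterministic incentive-compatible mechanisms. Their proof needs a concave continuation value, a property that can fail over longer horizons. We prove cap optimality for every $n$, under a penalty bound that does not shrink with $n$, provided the intermediate agents' demands satisfy a regularity condition. For example, if all demand densities on $[0,1]$ take values in $[a,A]$ with $a>0$, then penalties up to $\frac14(a/A)^{3/2}$ suffice. A three-agent example shows that the bound must depend on the later agents' distributions. For arbitrary penalties and densities bounded by $\bar f$, we also show that a grid of spacing $\epsilon$ loses at most $\theta(2+\ln(1/\theta))$ whenever $\theta=n\bar f\epsilon\le1$. The previous guarantee was of order $\sqrt\epsilon$ and exponential in $n$.

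*Key words:* sequential fair allocation; cap mechanisms; delegation; dynamic programming

## 1. Introduction

Food banks and relief agencies often distribute a fixed stock along a route, deciding what to leave at each stop before learning what later stops need (Lien et al. 2014, Manshadi et al. 2023). When need is self-reported and recipients cannot be charged, a natural safeguard against exaggeration is a cap, under which every request is honored up to an announced limit. A cap makes honest reporting optimal. It need not be the best way to obtain honest reports, because the planner could also screen recipients by refusing to supply intermediate quantities.

Salamat et al. (2026) formalize this problem for agents who suffer an overage penalty when they receive more than they need. They prove that caps are optimal when there are two agents and the penalty is small. They also point out that their argument does not directly reach longer horizons, since the continuation value may lose its concavity. Real routes have many stops, which raises the following question:

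> *Do caps remain optimal as the number of agents grows, under a condition that does not deteriorate with the length of the route?*

### 1.1. Main Contributions

We work in the model of Salamat et al. (2026), with independent demands on $[0,1]$, deterministic mechanisms, and a recursive minimum-fill-rate objective.

- **Cap optimality over any horizon.** Suppose that agents $2,\dots,n-1$ have regular demands. This covers densities bounded above and away from zero, as well as bounded nondecreasing densities. Then caps are optimal at every stage and budget whenever the penalties lie below explicit thresholds that do not depend on $n$ (Theorem 1). For uniform demands, $1/4$ suffices. The case $n=2$ contains Theorem 2 of Salamat et al. and enlarges its range of penalties.

- **Limits of cap optimality.** The two-stage condition cannot simply be imposed stage by stage. However small the first agent's penalty, there is a three-stage instance in which every nonterminal stage satisfies that condition and yet no first-stage cap is optimal. Our two-stage threshold is also best possible in terms of the largest factor by which the density falls (Proposition 1).

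- **Approximation with polynomial dependence on the horizon.** For bounded densities and arbitrary penalties, we replace the discretization bound in their Theorem 3, which is exponential in $n$ and of order $\sqrt\epsilon$, by one that is nearly linear in $n\epsilon$ (Theorem 2).

The main new ingredient is a weakened form of concavity that optimization over caps preserves with no loss in its constants (Lemma 3).

### 1.2. Related Work

*Sequential fair allocation.* The objective comes from Lien et al. (2014), and Manshadi et al. (2023) give guarantees for related objectives. For truthful agents on a fixed route, Gao et al. (2026) show that the value is concave in the budget and that optimal policies have a threshold form. The closest work is Salamat et al. (2026), whose model and characterization of incentive compatibility we use. Their Lemma 1 already allows an approximately concave continuation value, but they verify its hypothesis only for the concave last-stage value.

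*Optimal delegation.* Without transfers, a deterministic mechanism for one agent amounts to a set from which the agent chooses (Holmström 1984, Melumad and Shibano 1991). Alonso and Matouschek (2008) and Amador and Bagwell (2013) give conditions under which an interval is optimal, and Amador et al. (2006) do so for minimum-savings rules. Our Lemma 1 refines the gap-filling comparison used in this literature and by Salamat et al. The difficulty here is that the planner's payoff is itself the value of the later delegation problems.

*Generalized concavity in dynamic programming.* Seeking a weaker shape property that survives backward induction goes back to the $K$-convexity of Scarf (1960). Our property is different, as it bounds ratios of marginal values. We compute those values by the usual envelope argument (Milgrom and Segal 2002).

## 2. Preliminaries

*Model primitives.* A planner with budget $B_1>0$ meets agents $1,\dots,n$ in order. Their demands $d_i\in[0,1]$ are private and independent. The distribution $F_i$ is known and has a density $f_i$ that is continuous and positive on $(0,1)$. With remaining budget $B$, the planner commits to a deterministic rule $x:[0,1]\to[0,B\wedge1]$, hears the current agent's report, and allocates accordingly. Here $\wedge$ denotes the minimum.

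*Agent utility and incentive compatibility.* An agent with demand $d$ and known penalty $\alpha>0$ values an allocation $y$ at $(y\wedge d)-\alpha(y-d)^+$. A rule is incentive compatible (IC) if truthful reporting is optimal for every $d$. We write $\mathsf{IC}(B;\alpha)$ for the set of such rules. Given allocations $v<z$, let
$$\tau(v,z)=\frac{v+\alpha z}{1+\alpha}.$$
The agent weakly prefers $z$ exactly when $d\ge\tau(v,z)$, and weakly prefers $v$ exactly when $d\le\tau(v,z)$.

By Theorem 1 of Salamat et al. (2026), a rule is IC if and only if it assigns each demand a most preferred point of some nonempty closed *attainable set* $\mathcal X\subseteq[0,B\wedge1]$. Demands in $\mathcal X$ are met exactly, and demands outside $[\min\mathcal X,\max\mathcal X]$ receive the nearer endpoint. In a gap $(v,z)$ of $\mathcal X$, demands below $\tau(v,z)$ receive $v$ and those above it receive $z$. The *cap* $C$ is the rule $x(d)=d\wedge C$, whose attainable set is $[0,C]$.

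*Planner's objective.* The fill rate is $\beta(y,d)=(y/d)\wedge1$, with $\beta(y,0)=1$. The optimal values are given by $V_{n+1}\equiv1$ and
$$V_i(B)=\sup_{x\in\mathsf{IC}(B;\alpha_i)}\mathbb E\big[\beta(x(d_i),d_i)\wedge V_{i+1}(B-x(d_i))\big].\tag{1}$$
Each $V_i$ is nondecreasing, since a rule stays feasible when the budget grows. At the last stage the cap $B\wedge1$ is optimal, so $V_n(B)=\mathbb E[\beta(B,d_n)]$ is concave.

## 3. Optimality of Cap Mechanisms

Our condition has two parts, one for the current agent and one for the intermediate agents. For the first, let $L=B_1\wedge1$ and define
$$\bar\alpha_i=\inf_{0<t<c\le L}\frac{F_i(c)-F_i(t)}{(c-t)f_i(t)},\qquad r_i=\sup_{0<t\le c<L}\frac{f_i(t)}{f_i(c)},\qquad \alpha_i^*=\max\{\bar\alpha_i,\ r_i^{-1/2}\}.$$
The number $\bar\alpha_i$ is the two-stage threshold of Salamat et al., and letting $c\downarrow t$ shows that $\bar\alpha_i\le1$. The number $r_i\in[1,\infty]$ is the largest factor by which the density falls.

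**Definition 1.** Let $0<a\le1\le A$. A distribution $F$ with density $f$ is **$(a,A)$-regular** if
$$aF(d)\le f(d)\le A\quad\text{and}\quad 1-F(d)\ge a(1-d)\qquad\text{for all }d\in(0,1).$$

A density with values in $[a,A]$ is $(a,A)$-regular. A nondecreasing density bounded by $A$ is $(1,A)$-regular, because then $F(d)\le d\,f(d)$ and $F(d)\le d$. Regularity is preserved by mixing, but it excludes densities that vanish at $1$. Integrating $(\ln F)'\ge a$ gives
$$F(t-s)\le e^{-as}F(t)\qquad(t\le1,\ s\ge0).\tag{2}$$

**Theorem 1.** *Let $n\ge2$ and $B_1>0$. Suppose that $F_2,\dots,F_{n-1}$ are $(a,A)$-regular, and put $\rho=A/a$. If*
$$\alpha_{n-1}\le\alpha_{n-1}^*\qquad\text{and}\qquad \alpha_i\le\frac{\alpha_i^*}{4\rho}\quad\text{for all }i\le n-2,$$
*then at every stage and every budget $B\le B_1$, some cap is optimal among all deterministic IC rules.*

*In particular, the conclusion holds for every $n$ in each of the following cases:*

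1. *All densities take values in $[a,A]$, and all $\alpha_i\le\frac14\rho^{-3/2}$.*
2. *All densities are nondecreasing and at most $A$, and all $\alpha_i\le1/(4A)$.*

The distributions may differ across agents, and the first and last need not be regular. For $n=2$ the regularity assumption is vacuous, so the earlier condition $\alpha_1\le\bar\alpha_1$ is relaxed to $\alpha_1\le\alpha_1^*$. The relaxation can be strict. For a density that is flat apart from one abrupt fall by a factor $r$, $\bar\alpha_1$ is about $1/r$, whereas $\alpha_1^*=r^{-1/2}$.

We prepare the proof with three lemmas. The first shows that a bound on the growth of marginal values is enough for a single stage.

**Lemma 1.** *Fix a stage $i$, a budget $B\le B_1$, and $k\ge1$. Let $W:[0,B]\to[0,1]$ be nondecreasing and absolutely continuous. Suppose that $W'(\tilde y)\le k^2W'(y)$ whenever $y<\tilde y\le y+1$ are points of differentiability in $(0,B)$. If $\alpha_i\le\alpha_i^*/k$, then a cap maximizes $\mathbb E[\beta(x(d_i),d_i)\wedge W(B-x(d_i))]$ over $\mathsf{IC}(B;\alpha_i)$.*

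*Proof.* We drop the index $i$. The value of a cap is continuous in $C$, so a best cap exists. It therefore suffices to show that a rule with attainable set $\mathcal X$ is weakly dominated by the cap $C=\max\mathcal X$.

The two rules agree on $\mathcal X$ and above $C$. Below $\min\mathcal X$, the cap meets demand and uses less inventory. It remains to compare the rules on each of the countably many gaps $(v,z)$. Write $\tau=\tau(v,z)$, so that $\tau-v=\alpha(z-\tau)$. The expected under-allocation and over-allocation on the gap are
$$U=\int_v^\tau(d-v)\,dF(d),\qquad O=\int_\tau^z(z-d)\,dF(d).$$
Let $\mu$ be the essential infimum of $W'$ on $(B-z,B-\tau)$. Then $W'\le k^2\mu$ almost everywhere on $(B-\tau,B-v)$. The cap's advantage on the gap is therefore at least
$$\int_\tau^z[W(B-d)-W(B-z)]\,dF(d)-\int_v^\tau[W(B-v)-W(B-d)]\,dF(d)\ \ge\ \mu(O-k^2U).$$

If $k\alpha\le r^{-1/2}$, then $U\le r\alpha^2O\le O/k^2$, as required. Otherwise $k\alpha\le\bar\alpha$. Holding $v$ fixed and differentiating in $z$ gives
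$$\begin{aligned}\frac{\partial}{\partial z}(O-k^2U)&=F(z)-F(\tau)-\frac{\alpha(1+k^2\alpha)}{1+\alpha}f(\tau)(z-\tau)\\&\ge\frac{f(\tau)(z-\tau)}{1+\alpha}\big[\bar\alpha(1+\alpha)-\alpha-k^2\alpha^2\big].\end{aligned}$$
The bracket is at least $(\bar\alpha-\alpha)(1-\bar\alpha)\ge0$. Since $O-k^2U$ vanishes at $z=v$, it is nonnegative. ∎

We now introduce the property that replaces concavity. Set $\kappa=5\rho^2$. Let $\mathcal W$ be the class of continuous nondecreasing functions $W:[0,\infty)\to[0,1]$ that vanish at $0$, equal $1$ for all large arguments, are locally Lipschitz on $(0,\infty)$, and satisfy
$$W'(\tilde y)\le\kappa e^{a(\tilde y-y)}W'(y)\quad\text{at all points of differentiability }0<y<\tilde y.\tag{3}$$
Such a function is absolutely continuous. By (3), if it is constant on an interval then it is constant from there on. It is thus strictly increasing until it reaches $1$.

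To handle kinks, call $\lambda$ a *slope* of $W$ at $y>0$ if
$$\limsup_{t\downarrow0}\frac{W(y+t)-W(y)}t\le\lambda\le\liminf_{t\downarrow0}\frac{W(y)-W(y-t)}t.$$
Slopes are nonnegative, and the derivative is the only slope where it exists. For $0<y<\tilde y$ and small $t>0$, integrating (3) gives
$$W(\tilde y)-W(\tilde y-t)\le\kappa e^{a(\tilde y-y)}[W(y+t)-W(y)].$$
Hence (3) also holds with any slopes at $y$ and $\tilde y$ in place of the derivatives.

Given $W\in\mathcal W$ and a demand $d\sim F$, define
$$\Psi(C,B)=\mathbb E\big[\beta(C,d)\wedge W(B-(d\wedge C))\big],\qquad V(B)=\max_{0\le C\le B\wedge1}\Psi(C,B).\tag{4}$$
Thus $V$ is the value of the best cap. For an optimal cap $C$ at a budget $B>0$, write
$$b=B-C,\qquad w=W(b),\qquad D=\frac Cw,\qquad M=F(D)-F(C),\qquad G=\int_D^1\frac{dF(d)}{d}.$$
The planner's payoff is the continuation value when $d<D$, and the current fill rate $C/d$ when $d>D$.

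**Lemma 2.** *Let $W\in\mathcal W$.*

*(i) The function $V$ has all the properties defining $\mathcal W$, except possibly (3).*

*(ii) If $B>0$ and $V(B)<1$, then $b>0$, $0<C<D\le1$, and $\lambda=G/M$ is a slope of $W$ at $b$.*

*(iii) If, in addition, $V$ is differentiable at $B$, then*
$$V'(B)=\int_0^CW'(B-d)\,dF(d)+G=\int_0^D\ell\,dF,\qquad \ell(d):=\begin{cases}W'(B-d),&d<C,\\ \lambda,&d\ge C.\end{cases}\tag{5}$$

*Proof.* Let $B>0$. The cap $0$ has value zero and the cap $(B\wedge1)/2$ has positive value, so $C>0$.

We next show that $C\le w$. Otherwise $W(b+t)<C-t<1$ for small $t>0$. Under the cap $C-t$, every demand $d>C-t$ then yields the payoff $W(b+t)$, which strictly exceeds its payoff under $C$. Other demands are unaffected, contradicting optimality. Hence $0<C\le w$, which gives $b>0$ and $C\le D\le1$.

(i) Clearly $V$ is nondecreasing and equals $1$ for large $B$. The bound $V(B)\le\mathbb E[\beta(B,d)]$ gives $V(0)=0$ and continuity at $0$.

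Fix $B_0>0$. Since $B=b+C\le b+W(b)$, there is $b_0>0$ such that $b\ge b_0$ whenever $B\ge B_0$. For $0<h<b_0/2$, the cap $C$ remains feasible at $B-h$. Its value falls by at most $h$ times the Lipschitz constant of $W$ on $[b_0/2,\infty)$. Thus $V$ is locally Lipschitz on $(0,\infty)$.

(ii) If $C=1$, then $w=1$ and $V(B)=1$. So $C$ is interior to $[0,B\wedge1]$. Near $(C,B)$, the integrand in (4) is Lipschitz in the cap and the budget, uniformly in $d$. Dominated convergence on the regions $d<C$, $C<d<D$, and $d>D$ gives
$$\Psi(C+t,B)-\Psi(C,B)=tG+M\,[W(b-t)-W(b)]+o(|t|).$$
If $D=C$, then $M=0<G$ and a larger cap would be better. Hence $D>C$ and $M>0$. The left side is nonpositive for both signs of $t$, which shows that $G/M$ is a slope at $b$.

(iii) We have $V(B+t)\ge\Psi(C+t,B+t)$ for small $|t|$, with equality at $t=0$. By the same use of dominated convergence, the right side has derivative $\int_0^CW'(B-d)\,dF(d)+G$ at $t=0$. The two derivatives must agree. The second equality in (5) follows from $G=\lambda M$. ∎

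The next lemma is the core of the argument. Its conclusion has the same constants $\kappa$ and $a$ as its hypothesis, so it can be iterated indefinitely.

**Lemma 3.** *If $W\in\mathcal W$ and $F$ is $(a,A)$-regular, then $V\in\mathcal W$.*

*Proof.* Let $0<B<\tilde B$ be points of differentiability of $V$, and put
$$h=\tilde B-B,\qquad R=\kappa e^{ah}\ge5\rho^2,\qquad \Lambda=V'(B).$$
By Lemma 2(i), we need only prove $V'(\tilde B)\le R\Lambda$. If $V(\tilde B)=1$, then $V'(\tilde B)=0$ and we are done. Otherwise Lemma 2(ii) and (iii) apply at both budgets. We mark the quantities belonging to $\tilde B$ with tildes.

For almost every $d$, the number $\ell(d)$ is a slope of $W$ at $B-(d\wedge C)$. When $d<C+h$, the point $\tilde B-d$ lies strictly to the right of this point, by at most $h$. Therefore
$$W'(\tilde B-d)\le R\,\ell(d)\qquad\text{for almost every }d<C+h.\tag{6}$$

*Step 1: The case $\tilde D\le D$.* Here $\tilde b>b$, since otherwise $\tilde C>C$ and $\tilde w\le w$, which would give $\tilde D>D$. Thus $\tilde C<C+h$, and (6) covers the demands below $\tilde C$.

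Let $\delta=(C-\tilde C)^+$. For $d>\tilde C$ we have $0<\tilde b-[B-(d\wedge C)]\le h+\delta$. Hence $\tilde\lambda\le Re^{a\delta}\ell(d)$ for almost every such $d$.

We also have $D-\tilde D\ge\delta$. This is trivial if $\delta=0$, and otherwise follows from $w\le\tilde w$ and $w\le1$. By (2),
$$\frac{\tilde M}{F(D)-F(\tilde C)}=\frac{F(\tilde D)-F(\tilde C)}{F(D)-F(\tilde C)}\le\frac{F(\tilde D)}{F(D)}\le e^{-a\delta}.$$
The two exponential factors cancel, giving $\tilde G=\tilde\lambda\tilde M\le R\int_{\tilde C}^D\ell\,dF$. Together with (5) and (6), this proves $V'(\tilde B)\le R\Lambda$.

In the remaining steps we assume $\tilde D>D$ and suppose, for a contradiction, that $V'(\tilde B)>R\Lambda$. Then $\tilde C>C$, since $\tilde C\le C$ would give $\tilde w\ge w$ and $\tilde D\le D$. Also $D<1$, so $G>0$. The definitions, (5), and regularity give
$$\tilde G\le G\le\Lambda,\qquad 1-F(D)\le G,\qquad w-C=w(1-D)\le G/a.\tag{7}$$

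*Step 2: Substantial probability lies between $\tilde C$ and $D$.* Using (5), $f\le A$, and $\tilde C\le\tilde w$,
$$R\Lambda<V'(\tilde B)\le A(1-\tilde w)+\Lambda\le A(1-\tilde C)+\Lambda\le\rho\,(1-F(\tilde C))+\Lambda.$$
Since $R-1\ge4\rho^2$, we obtain $1-F(\tilde C)>4\rho\Lambda$. In particular, $\Lambda<1/4$. Because $1-F(D)\le\Lambda$, it follows that
$$Q:=F(D)-F(\tilde C)>3\rho\Lambda,\qquad F(D)>\tfrac34.\tag{8}$$
Thus $C<\tilde C<D$. By (7), $F(\tilde C)-F(C)\le A(\tilde w-C)\le A(\tilde w-w)+\rho G$. Since $\rho G<Q/3$,
$$M=Q+F(\tilde C)-F(C)\le\tfrac43Q+A(\tilde w-w)^+.\tag{9}$$

*Step 3: The continuation value at the cap must increase.* In formula (5) for $V'(\tilde B)$, apply (6) to the demands below $\tilde C\wedge(C+h)$. The demands in $(C+h,\tilde C)$, if there are any, contribute at most $A[W(b)-W(\tilde b)]$. Since $\int_0^{\tilde C}\ell\,dF=\Lambda-\lambda Q$,
$$R\Lambda<V'(\tilde B)\le R(\Lambda-\lambda Q)+A(w-\tilde w)^++G.$$
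Substituting $\lambda=G/M$ and dividing by $G$ gives
$$\frac{RQ}{M}<1+\frac{A(w-\tilde w)^+}{G}.\tag{10}$$

Suppose that $\tilde w\le w$. Since $\tilde w\ge\tilde C>C$, (7) bounds the right side of (10) by $1+\rho$. By (9), the left side is at least $\frac34R\ge\frac{15}4\rho^2$, which is impossible. Hence $\tilde w>w$, and (9) and (10) give
$$RQ<M\le\tfrac43Q+A(\tilde w-w).\tag{11}$$

*Step 4: The increase is too small for (11).* Let $H=\tilde b-b$, so that $0<H<h$. For $t\ge0$, let $p(t)$ be the infimum of all slopes of $W$ at points of $[b,b+t]$. The function $p$ is nonnegative, nonincreasing, and at most $\lambda$. Almost everywhere,
$$W'(b+t)\le\kappa e^{at}p(t)\qquad\text{and}\qquad \ell(d)\ge p\big((C-d)^+\big).$$
We claim that
$$\int_0^He^{at}p(t)\,dt\le\frac{e^{aH}}{aF(D)}\int_0^Dp\big((C-d)^+\big)\,dF(d).\tag{12}$$
By integrating over level sets, it suffices to check (12) for the indicator of an interval $[0,s)$ or $[0,s]$ with $0<s\le\infty$. The left side is then
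$$\frac{e^{a(s\wedge H)}-1}a\le\frac{e^{aH}(1-e^{-as})}a.$$
The integral on the right is at least $F(D)-F(D-s)$, which by (2) is at least $F(D)(1-e^{-as})$. This proves (12).

Combining (12) with (5) and (8), we find
$$A(\tilde w-w)\le A\kappa\int_0^He^{at}p(t)\,dt\le\frac{\rho R\Lambda}{F(D)}\le\tfrac49RQ.$$
Now (11) gives $R<\frac43+\frac49R$, that is, $R<12/5$. This contradicts $R\ge5$. ∎

*Proof of Theorem 1.* Let $\widehat V_i$ be the optimal value when only caps are allowed. Thus $\widehat V_n=V_n$, and $\widehat V_i$ is obtained from $W=\widehat V_{i+1}$ and $F=F_i$ by (4). The concave function $V_n$ belongs to $\mathcal W$. Lemma 3 then gives $\widehat V_i\in\mathcal W$ for all $2\le i\le n$.

We show by backward induction that $V_i=\widehat V_i$ on $[0,B_1]$, with a cap attaining the supremum in (1). This holds for $i=n$. At stage $n-1$, concavity lets us apply Lemma 1 with $k=1$. At a stage $i\le n-2$, the continuation value agrees on $[0,B_1]$ with a member of $\mathcal W$. Since $\kappa e^a\le5e\rho^2<16\rho^2$, Lemma 1 applies with $k=4\rho$. This completes the induction.

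The two special cases follow because $r_i\le\rho$ in the first, while $r_i=1$ and $\rho=A$ in the second. ∎

The functions $\widehat V_i$ do not involve the penalties. Under Theorem 1, the planner can therefore compute an optimal mechanism knowing only that the penalties lie below their thresholds.

We close the section by showing that the threshold must depend on later demands, and that the two-stage bound $r_1^{-1/2}$ cannot be raised.

**Proposition 1.** *(i) For every $\alpha_1\in(0,1]$, there is a three-stage instance with $F_1$ uniform and $\alpha_i\le\bar\alpha_i$ for $i=1,2$ in which no first-stage cap is optimal.*

*(ii) For every $r>1$ and $\alpha_1>r^{-1/2}$, there is a two-stage instance with $r_1=r$ in which no first-stage cap is optimal.*

*Proof.* Both parts use the same perturbation. Let $W$ be the continuation value and $C$ a best first-stage cap. Take $\tau\in(0,C)$ with $W(B_1-\tau)<1$, and suppose that $W$ has one-sided derivatives $W'_\pm$ at $B_1-\tau$. Remove the interval $(\tau-\alpha_1s,\tau+s)$ from $[0,C]$. The new gap has cutoff $\tau$. For small $s$, fill rates on it are close to $1$, so the payoff there is the continuation value. The objective therefore changes by
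$$\frac{s^2}2\big[\alpha_1^2f_1(\tau-)W'_+-f_1(\tau+)W'_-\big]+o(s^2).\tag{13}$$

(i) Put $\eta=\alpha_1^2/3$. We first allow atoms: let $d_3=\eta$, and let $d_2$ equal $\frac12$ or $1$ with equal probabilities. Take $W=\widehat V_2$. At a budget $y\in[\frac{1+\eta}2,\frac12+\eta]$, a second-stage cap $c$ has value
$$\frac12\min\Big\{2(c\wedge\tfrac12),\frac{y-(c\wedge\frac12)}\eta\Big\}+\frac12\min\Big\{c,\frac{y-c}\eta\Big\}.$$
The best $c\le\frac12$ is $y/(1+2\eta)$, and the best $c\ge\frac12$ is $y/(1+\eta)$. Hence
$$W(y)=\max\Big\{\frac{3y}{2(1+2\eta)},\ \frac{y-\frac12}{2\eta}+\frac y{2(1+\eta)}\Big\}.$$
The first term is strictly larger at the left endpoint, and the second at the right endpoint. They cross at an interior point $y_0$, where $W(y_0)<\frac34$, $W'_-<\frac32$, and $W'_+>\frac1{2\eta}=\frac3{2\alpha_1^2}$.

Set $B_1=y_0+\tau$. The best first-stage cap has value bounded away from zero as $\tau\downarrow0$. That value is at most $\mathbb E[\beta(C,d_1)]$, so $C$ also stays bounded away from zero. For small $\tau$ we thus have $\tau<C$, and (13) gives an IC rule that strictly beats every cap.

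Now approximate $F_2$ and $F_3$ weakly by distributions with continuous, strictly positive densities on $[0,1]$. The integrands defining the limiting values are bounded and, away from $d=0$, uniformly Lipschitz in $d$. Hence $\widehat V_3$, and then $\widehat V_2$, converge uniformly, so the strict advantage persists for a close enough approximation. For that approximation $\bar\alpha_2>0$. Choosing $\alpha_2\le\bar\alpha_2$ gives $V_2=\widehat V_2$ on $[0,B_1]$ by Lemma 1. Finally, $\bar\alpha_1=1$.

(ii) Let $B_1=\frac12$ and let $F_2$ be uniform. Then $W(y)=y(1-\ln y)$ is below $1$ and has a positive derivative on $(0,\frac12]$. Let $f_1$ be proportional to $r$ on $[0,\tau)$ and to $1$ on $[\tau,1]$. The cap $\frac14$ has value at least $\frac14$, and $f_1\le r$, so best caps again stay bounded away from zero as $\tau\downarrow0$. For small $\tau$, the bracket in (13) is positive because $\alpha_1^2r>1$.

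Replace the step in $f_1$ by a short linear segment and renormalize. This keeps $r_1=r$ and changes the values of all rules by a uniformly small amount. ∎

## 4. Approximation Methods for the Optimal Incentive-Compatible Mechanism

When caps are not optimal, one can use the discretization of Salamat et al. (2026). Let $N=B_1/\epsilon$ be an integer, and define $V_i^\epsilon$ by (1) with budgets and allocations restricted to multiples of $\epsilon$.

For densities bounded by $\bar f$, their Theorem 3 bounds the loss by a multiple of $\sqrt\epsilon$. The multiplier grows like $(2+\bar fB_1)^{n/2}$ in $n$, and it diverges as any penalty tends to $0$ or $\infty$. The exponential factor comes from propagating a continuity estimate through the stages. We avoid it by rounding downward, which requires only monotonicity of the continuation value.

**Theorem 2.** *Suppose that $f_i\le\bar f$ for all $i$, that $B_1/\epsilon$ is an integer, and that $\theta:=n\bar f\epsilon\le1$. Then, for all positive penalties,*
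$$0\le V_1(B_1)-V_1^\epsilon(B_1)\le\theta\Big(2+\ln\frac1\theta\Big).$$

The proof rests on the following comparison. Write $\lfloor y\rfloor$ for the largest multiple of $\epsilon$ not exceeding $y$.

**Lemma 4.** *Let $x$ be an IC rule with attainable set $\mathcal X$, extended by $x(d)=\max\mathcal X$ for $d>1$. Let $x_\epsilon$ be an IC rule with attainable set $\{\lfloor y\rfloor:y\in\mathcal X\}$. For all but finitely many $d\in[0,1]$,*
$$x(d)-\epsilon\le x_\epsilon(d)\le x(d+\epsilon).$$

*Proof.* Write $x_\epsilon(d)=\lfloor z\rfloor$ with $z\in\mathcal X$. If $\lfloor z\rfloor<\lfloor x(d)\rfloor$, the agent's choices from the two sets imply
$$d\ge\tau(z,x(d))\ge\tau(\lfloor z\rfloor,\lfloor x(d)\rfloor)\ge d.$$
Then $d$ is one of the finitely many cutoffs between grid points. This proves the lower bound.

If $\lfloor z\rfloor>y:=x(d+\epsilon)$, then $d\ge\tau(\lfloor y\rfloor,\lfloor z\rfloor)>\tau(y,z)-\epsilon\ge d$, a contradiction. ∎

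*Proof of Theorem 2.* The lower bound holds because grid rules are feasible in (1). For the upper bound, set
$$e_i=\theta+(n+1-i)\,\bar f\epsilon\,\big(1+\ln(1/\theta)\big).$$
We prove by backward induction that $V_i^\epsilon\ge V_i-e_i$ on the grid. This is clear for $i=n+1$.

Fix a grid budget $B$ and a rule $x\in\mathsf{IC}(B;\alpha_i)$. The function $\phi(d)=V_{i+1}(B-x(d))$ is nonincreasing with values in $[0,1]$. By Lemma 4 and the induction hypothesis, for almost every $d$,
$$\beta(x_\epsilon(d),d)\ge\beta(x(d),d)-\beta(\epsilon,d),\qquad V_{i+1}^\epsilon(B-x_\epsilon(d))\ge\phi(d+\epsilon)-e_{i+1}.$$
A minimum of two numbers falls by at most the larger of their decreases. Since $e_{i+1}\ge\theta$, the loss at demand $d$ is at most
$$e_{i+1}+[\phi(d)-\phi(d+\epsilon)]+(\beta(\epsilon,d)-\theta)^+.$$
The last two terms are nonnegative. Their Lebesgue integrals over $[0,1]$ are at most $\epsilon$ and $\epsilon\ln(1/\theta)$, respectively. The expected loss is therefore at most $e_i$. Taking the supremum over $x$ completes the induction, and $e_1=\theta(2+\ln(1/\theta))$. ∎

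No bound that is uniform in $B_1$ can be $o(\epsilon)$. With $n=2$ and $B_1=\epsilon$, the grid value is zero, whereas giving each agent $\epsilon/2$ achieves at least $\epsilon/2$.

The longest-path formulation of Salamat et al. can also be made smaller, by using single allocation levels as nodes in place of pairs. At stage $i$ and budget $B$, let
$$\Gamma(y;s,t)=\int_s^t\big[\beta(y,d)\wedge V_{i+1}^\epsilon(B-y)\big]\,dF_i(d).$$
Join the source to each level $y$ with weight $\Gamma(y;0,y)$, and join $y$ to the sink with weight $\Gamma(y;y,1)$. For $y<z$, add an edge of weight $\Gamma(y;y,\tau(y,z))+\Gamma(z;\tau(y,z),z)$. Source-to-sink paths correspond to attainable sets, and a path's weight equals the value of the induced rule.

Each graph has $O(N^2)$ edges. If $\Gamma$ can be evaluated in constant time, as they assume, the total time falls from their $O(nN^4)$ to $O(nN^3)$. We may take $B_1\le n$, since larger budgets allow all demand to be met. Under the same assumptions, Theorem 2 thus yields an exactly IC mechanism with additive loss $\delta$ in time polynomial in $n$, $\bar f$, and $1/\delta$.

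## 5. Conclusion

With regular intermediate demands and small overage penalties, caps are optimal among deterministic IC mechanisms however many agents the planner must serve. Optimizing over caps can destroy concavity, but the loss of concavity does not accumulate from stage to stage. For arbitrary penalties and bounded densities, discretization gives an additive approximation whose cost is polynomial in the horizon.

Several questions remain open. We do not know the best replacement for the factor $4\rho$, although Proposition 1 shows that it cannot be an absolute constant. It would also be useful to cover intermediate densities that vanish at the top of their support, and to determine when randomized mechanisms outperform caps.
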